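# Global Convergence of Centralized and Distributed EM for Parameter Estimation with Faulty Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrade, Figueiredo, and Xavier studied a variant of the expectation-maximization (EM) algorithm for estimation from noisy and faulty sensors. Assuming a non-singular Fisher information, they showed that it has a locally attracting fixed point with probability tending to one. We make this guarantee global once the signal-to-noise ratio (SNR) exceeds an absolute constant. The regression vector, the fault probability, and the noise variance are all unknown, and the constant depends on neither the dimension $d$ nor the fault probability. The infinite-sample iteration converges to the ground truth from every initialization. With $N\gtrsim d\log^5N$ sensors, the sample iteration converges linearly from all points of any prescribed compact set, and its distributed version converges linearly from a start that uses no knowledge of the parameters. At every positive SNR, we also remove the assumption on the Fisher information.

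**Index Terms.** Distributed EM, Banach-Picard iteration, mixed linear regression, fixed points, global convergence.

## I. Introduction

A local convergence theorem describes an algorithm that has already come close to the solution. It leaves open whether the algorithm gets there, since other fixed points, or the boundary of the parameter space, may capture the iterates. This paper excludes both possibilities for the estimation problem of [1], above a constant SNR.

### A. Problem Statement: Estimation with Faulty Sensors

Each of $N$ sensors, placed at the nodes of a connected undirected graph, observes an independent copy $(y_n,h_n)$ of $(y,h)$, where
$$y=Z\,h^T\mu^\star+w. \tag{1}$$
The variables $h\sim\mathcal N(0,I_d)$, $w\sim\mathcal N(0,v^\star)$, and $Z\sim\mathrm{Bernoulli}(p^\star)$ are independent. The unobserved event $Z=0$ represents a failed sensor. The model comes from [3], and the Gaussian law of $h$ from [1]. All components of
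$$\theta^\star=(\mu^\star,p^\star,v^\star)\in\Theta=\mathbb R^d\times(0,1)\times(0,\infty)$$
are unknown. We assume throughout that $\mu^\star\ne0$, since otherwise $p^\star$ is not identifiable. The SNR of a measurement is
$$\Lambda=p^\star\|\mu^\star\|^2/v^\star .$$

### B. The Local Guarantee

An *attractor* of a map is a fixed point at which the Jacobian has spectral radius below one. The main convergence result of Andrade et al. [1, Theorem 3] concerns an EM map $T_N$, recalled in Section II. It shows that, if the Fisher information at $\theta^\star$ is non-singular and $d$ is fixed, then $T_N$ has an attractor near $\theta^\star$ with probability tending to one. By [2], the *distributed Banach-Picard iteration* (DBPI) then converges linearly once its iterates are close enough to the corresponding fixed point.

### C. Contributions and Related Work

For the same model and the same map, we show that there is an absolute constant $\Lambda_0$ such that the following hold whenever $\Lambda\ge\Lambda_0$.

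1. The ground truth is the only fixed point of the infinite-sample map in $\Theta$, and it attracts all of $\Theta$ (Theorems 1 and 2).
2. With a number of sensors nearly linear in $d$, the attractor of $T_N$ attracts any prescribed compact set (Theorem 3b).
3. After finitely many averaging rounds, DBPI converges linearly from statistics that each sensor computes from its own measurement (Theorem 3c).

For every $\Lambda>0$, we also obtain a finite-sample form of the local guarantee, with no hypothesis on the Fisher information (Theorem 3a). We do not compute $\Lambda_0$, and we do not settle uniqueness of the fixed point for $\Lambda<\Lambda_0$.

Local convergence of EM for mixtures of regressions is treated in [4] and [5]. The closest global result is that of Kwon et al. [6], for the symmetric mixture with slopes $\pm\mu^\star$, equal weights, and known variance. Kwon, Ho, and Caramanis [7] obtain minimax rates for that model across SNR regimes and discuss unknown variance. Luo and Hashemi [8], [9] allow unknown weights, while keeping the symmetry and a known variance. Liu, Liu, and Guo [10] handle asymmetric slopes with a different algorithm, which uses least squares to reduce to the symmetric case.

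More recently, Balanov and Bendory [11] proved global convergence of population EM with free weights for univariate Gaussian location mixtures with known variance. Their argument counts zeros of functions of one variable. Candocia, Varma, and Davenport [12] analyze overparameterized gradient EM for regressions whose covariates form separated clusters.

None of these global results covers (1) with all three parameters unknown. To our knowledge, ours is the first guarantee from arbitrary initialization for EM on an asymmetric mixture of regressions in which both the weight and the variance are estimated. A high SNR alone does not explain it: with $\pm1$ regressors, global convergence fails at arbitrarily high SNR (Remark 1).

Several of our tools are borrowed. The ascent argument is classical [13]–[15]. The passage from population to sample follows [4], and the reduction to a plane follows [6]. The relation between the Jacobian and the Fisher information is used in [1]. Up to an additive constant, the function $D$ of Appendix B is Lindsay's gradient function [16], which is also central to [11]. The likelihood serves as a Lyapunov function for a flow of sufficient statistics in [17], and the first-order form of DBPI in Appendix E comes from EXTRA [18].

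### D. Organization of the Paper

Section II reviews the algorithms. Section III proves uniqueness of the fixed point. Section IV establishes convergence of the infinite-sample, finite-sample, and distributed iterations. The appendices contain the longer auxiliary proofs.

### E. Notation

We write $q=1-p$, $q^\star=1-p^\star$, and $a_\pm=\max(\pm a,0)$. Unless stated otherwise, $\|\cdot\|$ is the Euclidean or operator norm. The Jacobian is $\mathbf J$ and the spectral radius is $\rho$. Expectation under (1) is $\mathbb E$, and $\mathbb E_j,\mathbb P_j$ are conditional on $Z=j$. Positive constants $c,C$ may change from line to line.

*Chebyshev's inequality* means that two nondecreasing functions of one random variable have nonnegative covariance. We also use that, for a centered Gaussian $\xi$ and any random variable $0\le g\le1$,
$$\mathbb E[g\xi^2]\ge\tfrac18(\mathbb Eg)^3\,\mathbb E\xi^2. \tag{2}$$
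This follows from $\mathbb P(\xi^2\le a^2\mathbb E\xi^2)\le a$ with $a=\mathbb Eg/2$.

## II. Review of the EM Variant and of DBPI

For $\theta=(\mu,p,v)$, put
$$u=h^T\mu,\qquad t=\frac{y^2-(y-u)^2}{2v},\qquad \nu=\log\frac pq,\qquad r=\frac{pe^t}{q+pe^t},\qquad r'=r(1-r),$$
and define
$$G(y,h,\theta)=\big(rhh^T,\ ryh,\ r,\ r(y-u)^2+(1-r)y^2\big),\qquad g_1(\Gamma,\psi,p,v)=(\Gamma^{-1}\psi,p,v).$$
Let $g_{2,N}$ and $g_2$ be the sample average and the expectation of $G$, with first components $\Gamma_N(\theta)$ and $\Gamma(\theta)$. The EM variant of [1] iterates $T_N=g_1\circ g_{2,N}$. Its infinite-sample counterpart is $T=g_1\circ g_2$.

Let $L_N$ and $L$ be the sample average and the expectation of
$$\log(q+pe^t)-\frac{y^2}{2v}-\frac12\log v,$$
which is the log-likelihood up to terms free of $\theta$. Differentiation gives
$$T(\theta)=\theta+A(\theta)^{-1}\nabla L(\theta),\qquad A(\theta)=\mathrm{diag}\Big(\frac{\Gamma(\theta)}v,\frac1{pq},\frac1{2v^2}\Big), \tag{3}$$
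and likewise for $T_N,A_N,L_N$. The fixed points of $T$ in $\Theta$ are therefore the critical points of $L$. They are the solutions of
$$\mathbb Er=p,\qquad \mathbb E[r(y-u)h]=0,\qquad \mathbb E[r(y-u)^2+(1-r)y^2]=v, \tag{4}$$
and $\theta^\star$ is one of them. Gaussian integration by parts in $w$ gives, for polynomial $g$,
$$\mathbb E_j[rw\,g(h)]=(v^\star/v)\,\mathbb E_j[r'u\,g(h)]. \tag{5}$$
The map $T$ is equivariant under rescaling of $y$, so we may choose the unit of measurement freely.

In the distributed algorithm, sensor $n$ holds the map $H_n=G(y_n,h_n,\cdot)\circ g_1$. The average of these maps is $H=g_{2,N}\circ g_1$. Let $W$ be the Metropolis matrix of the graph, acting blockwise. We use only that it is symmetric and stochastic, with eigenvalues in $(-1,1)$ on the complement of the consensus subspace. With $\mathcal R(z)=(H_n(z_n)-z_n)_{n\le N}$, DBPI is
$$z^1=Wz^0+\alpha\mathcal R(z^0),\qquad z^{k+2}=(I+W)z^{k+1}-\tfrac12(I+W)z^k+\alpha\big(\mathcal R(z^{k+1})-\mathcal R(z^k)\big). \tag{6}$$

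## III. Fixed Points of the Infinite-Sample Map

### A. Uniqueness: Main Result

**Theorem 1.** *There is an absolute constant $\Lambda_0$ such that, if $\Lambda\ge\Lambda_0$, then $\theta^\star$ is the only fixed point of $T$ in $\Theta$.*

### B. Proof of Theorem 1

The principal difficulty is to exclude fixed points that explain much of the signal as noise, so that $v\gg v^\star$. Lemmas 1–3 do this at every SNR. Lemma 4 then confines all fixed points to a region on which, by Lemma 5, $L$ is strictly concave in suitable coordinates. All constants in this section are absolute.

**Lemma 1.** *At a fixed point with $v\ge v^\star$, the vector $\mu$ is a nonzero multiple of $\mu^\star$.*

*Proof.* If $\mu=0$, then $\mathbb E[r(y-u)h]=pp^\star\mu^\star\ne0$, contrary to (4). Take $v=1$ and let $D_j=\mathbb E_j[r(y-u)u]$. By (5), $D_0=\mathbb E_0[(v^\star r'-r)u^2]<0$. Hence $D_1>0$, by (4).

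Write $\mu^\star=a\mu+\mu_\perp$ with $\mu_\perp\perp\mu$, and suppose that $\mu_\perp\ne0$. Given $Z=0$, the variable $h^T\mu_\perp$ is independent of $(u,y)$. Thus (4) gives $\mathbb E_1[r(y-u)h^T\mu_\perp]=0$.

Given $Z=1$, we have $y-u=(a-1)u+\xi$, where $\xi=h^T\mu_\perp+w$ is independent of $u$. The conditional mean of $h^T\mu_\perp$ given $(u,\xi)$ is a positive multiple of $\xi$, so $\mathbb E_1[r(y-u)\xi]=0$. Expanding this identity in two ways yields
$$\mathbb E_1[r\xi^2]=(1-a)\,\mathrm{Var}(\xi)\,\mathbb E_1[r'u^2],\qquad \mathbb E_1[r(y-u)^2]=(a-1)D_1,$$
where the first equality uses integration by parts in $\xi$. The first forces $a<1$ and the second forces $a>1$. ∎

The next lemma, proved in Appendix A, compares two averages of the responsibility $r$.

**Lemma 2.** *Let $\tau\sim\chi_1^2$ and, given $\tau$, let $t\sim\mathcal N(X\tau,s\tau)$, where $s>0$ and $X\ge3s/2$. Put $r=pe^t/(q+pe^t)$, $F=\mathbb E[r\tau]$, and $z_\pm=\sqrt{1+2X\pm s}$. Then $F\ge p$ and*
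$$p(1-F)z_-^2(z_--1)\ \le\ \mathbb Er-p\ \le\ \min\big\{qF(1-1/z_+),\ q(1-1/z_-)\big\}.$$

**Lemma 3.** *There is an absolute constant $C_1$ such that every fixed point of $T$ in $\Theta$ satisfies $v\le C_1v^\star$.*

*Proof.* Otherwise there is a sequence of models and fixed points with $v=1$ and $\kappa:=v^\star\to0$. We may assume that $\kappa\le1/5$. By Lemma 1, $\mu^\star=a\mu$. Put
$$\beta=\|\mu\|^2,\qquad \Delta=(a-1)\beta,\qquad \tau=u^2/\beta,\qquad F_j=\mathbb E_j[r\tau].$$
Given $\tau$ and $Z$, the variable $t$ is Gaussian with variance $\kappa\beta\tau$. Its mean is $(\beta/2+\Delta)\tau$ if $Z=1$, and $-\beta\tau/2$ if $Z=0$.

*Step 1: consequences of (4).* By (5),
$$D_1=\Delta F_1+\kappa\beta\,\mathbb E_1[r'\tau],\qquad D_0=-\beta F_0+\kappa\beta\,\mathbb E_0[r'\tau].$$
Since $D_1>0$, $r'<r$, and $p^\star D_1+q^\star D_0=0$, we obtain
$$\Delta>-\kappa\beta,\qquad p^\star\Delta F_1\le q^\star\beta F_0. \tag{7}$$
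The last two equations of (4) give $1=\mathbb Ey^2-\mathbb E[ryu]$. Here $\mathbb Ey^2=\kappa+p^\star a^2\beta$, and (5) gives $\mathbb E[ryu]\ge p^\star a\beta F_1$. Hence
$$1-\kappa\le p^\star a\Delta+p^\star(\beta+\Delta)(1-F_1). \tag{8}$$

*Step 2: eliminating the expectations.* Define positive numbers $x,z,z_+$ by
$$x^2=1+(1-\kappa)\beta,\qquad z^2=x^2+2\Delta,\qquad z_+^2=z^2+2\kappa\beta.$$
By (7) and $\kappa\le1/5$, Lemma 2 applies to $(t,r,p)$ given $Z=1$, and to $(-t,1-r,q)$ given $Z=0$. In particular, $F_0\le p\le F_1$. The first equation of (4) says that $B:=p^\star(\mathbb E_1r-p)$ equals $q^\star(p-\mathbb E_0r)$. Lemma 2 therefore gives
$$q^\star qF_0\,x^2(x-1)\le B\le p^\star qF_1(1-1/z_+),$$
$$p^\star p(1-F_1)\,z^2(z-1)\le B\le p(1-1/x).$$
The first line and (7) imply
$$(1-\kappa)\Delta\le\Big(1-\frac1{z_+}\Big)\frac{1+x}{x^2}. \tag{9}$$
If $\Delta>0$, then (7) and $F_0\le F_1$ give $p^\star a\le1$. As $a>0$, we have $p^\star a\Delta\le\Delta_+$ in all cases. The second line and (8) now imply
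$$1-\kappa\le\Delta_++\Xi,\qquad \Xi=\frac{\beta+\Delta}{z^2-1}\Big(1-\frac1x\Big)\Big(\frac1z+\frac1{z^2}\Big). \tag{10}$$

*Step 3: (9) and (10) are incompatible.* From $\Delta>-\kappa\beta$ we get
$$\frac{\beta+\Delta}{z^2-1}\le\frac{1-\kappa}{1-3\kappa},\qquad z^2\ge\frac{1-3\kappa}{1-\kappa}\,x^2 .$$
Thus $\Xi\le(1+O(\kappa))(x^2-1)/x^3\le0.385+O(\kappa)$. By (10), $\Delta\ge0.6$ for small $\kappa$, and then (9) bounds both $x$ and $\Delta$. Passing to a convergent subsequence, we obtain a solution of (9) and (10) with
$$\kappa=0,\qquad \Delta\ge0.6,\qquad \beta=x^2-1\ge0,\qquad z_+=z.$$
For this solution, $z^2-1=\beta+2\Delta\le2\Delta x^2$. Since $1-1/z=(z^2-1)/(z^2+z)$, inequality (9) gives $z^2+z\le2+2x$. Equivalently,
$$2\Delta+z\le2+2x-x^2\le3 .$$
As $z^2\ge1+2\Delta$, it follows that $\Delta\le0.72$. Using $\Delta\ge0.6$, we also get $2.2\le z^2\le3.24$ and $x^2\le2.04$. The first factor of $\Xi$ equals $1-\Delta/(z^2-1)$, so
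$$\Xi\le0.733\cdot0.3\cdot1.13<0.25 .$$
Hence $\Delta+\Xi<0.97$, contradicting (10). ∎

For the rest of the section, take $v^\star=1$ and $M=\|\mu^\star\|$, so that $1/M=\sqrt{p^\star/\Lambda}$. The notation $o(\cdot)$ refers to $\Lambda\to\infty$, uniformly in all other quantities. For an arbitrary unit vector $e$, let
$$P=\big(1+y^2+(y-u)^2\big)^2\big(1+(h^Te)^2\big).$$

**Lemma 4.** *There is an absolute constant $c_1>0$ such that, for large $\Lambda$, every fixed point of $T$ in $\Theta$ lies in*
$$\Omega=\big\{\theta\in\Theta:\ \|\mu-\mu^\star\|\le2,\ \ \tfrac34\le v\le C_1,\ \ \tfrac12p^\star\le p\le3p^\star,\ \ q\ge c_1(q^\star)^2\big\}.$$
*Moreover, throughout $\Omega$,*
$$\mathbb E\big[|r-Z|\,P\big]=o(p^\star),\qquad \mathbb E_1\big[e^{-t/20}P\big]\le C/M. \tag{11}$$

*Proof. Step 1: two integrals.* Let $3/4\le v\le C_1$ and $\|\mu\|\ge M/2$. Given $Z=0$, we have $e^{t/2}\le e^{w^2/3-c(w-u)^2}$, and $u$ is independent of $w$ with density at most $C/M$. Also $\mathbb E_0[(h^Te)^2\mid u,w]\le1+u^2$. Integrating first in $u$ gives $\mathbb E_0[e^{t/2}P]\le C/M$. Since $r\le e^{(\nu+t)/2}$,
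$$\mathbb E_0[rP]\le C\sqrt{p/q}\,/M. \tag{12}$$

Suppose in addition that $\|\mu-\mu^\star\|\le2$. Given $Z=1$, write $y-u=ay+\xi$, with $\xi$ independent of $y$. Then $|a|\le\sqrt5/M\le1/2$ and $\mathrm{Var}(\xi)\le5$, so $-t/20\le-cy^2+\xi^2/15$. Decompose $h^Te$ in the same way and integrate first in $y$, whose density is at most $C/M$. This proves the second bound in (11).

*Step 2: rough location of a fixed point.* By (4) and Lemma 3, each of
$$p^\star\mathbb E_1[(1-r)y^2],\qquad p^\star\mathbb E_1[r(y-u)^2],\qquad q^\star\mathbb E_0[r(y-u)^2]$$
is at most $C_1$. Applying (2) to them in turn gives
$$\mathbb E_1(1-r)=o(1),\qquad \|\mu-\mu^\star\|^2\le C/p^\star=o(M^2),\qquad q^\star(\mathbb E_0r)^3\le C/M^2.$$
Hence $p\ge p^\star/2$, $\|\mu\|\ge M/2$, and $\mathbb E|r-Z|=o(1)$. Given $Z$, the variable $y-Zu$ is a standard Gaussian multiplied by a factor of at least one. The Cauchy-Schwarz inequality then gives
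$$v\ge\mathbb E[(1-|r-Z|)(y-Zu)^2]\ge1-o(1)\ge3/4 .$$

*Step 3: the weight.* Suppose that $\nu\ge0$. Given $Z=0$, we have $r<1/2$ whenever $|w|\le1$ and $|u|>1+\sqrt{1+2v\nu}$. This event has probability at least
$$c\,e^{-C(1+\nu)/M^2}\ge c\,e^{-\nu/2}\ge c\sqrt q .$$
Therefore $q=\mathbb E(1-r)\ge cq^\star\sqrt q$, that is, $q\ge c_1(q^\star)^2$. For $\nu<0$ this bound is immediate. Now (12) becomes
$$q^\star\mathbb E_0[rP]\le C\sqrt p\,/M. \tag{13}$$
Thus $p=\mathbb Er\le p^\star+C\sqrt p/M$, which gives $p\le2p^\star+C/M^2\le3p^\star$. In particular, the right side of (13) is $o(p^\star)$.

*Step 4: the regression vector.* If $\mu\neq\mu^\star$, take $e$ in the direction of $\mu-\mu^\star$. By (4) and (13),
$$p^\star\|\mu-\mu^\star\|\,\mathbb E_1[r(h^Te)^2]=p^\star\mathbb E_1[rw\,h^Te]+q^\star\mathbb E_0[r(y-u)h^Te]\le p^\star(1+o(1)).$$
Since $\mathbb E_1[r(h^Te)^2]=1-o(1)$, we get $\|\mu-\mu^\star\|\le2$. So the fixed point lies in $\Omega$.

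Finally, (12) and the definition of $\Omega$ show that (13) holds at every point of $\Omega$. There we also have $1-r\le e^{-(\nu+t)/20}\le p^{-1/2}e^{-t/20}$, so $p^\star\mathbb E_1[(1-r)P]\le C\sqrt{p^\star}/M=o(p^\star)$. This proves the first bound in (11). ∎

**Lemma 5.** *In the coordinates $(b,\omega,p)=(\mu/\sqrt v,1/\sqrt v,p)$, the set $\Omega$ is convex and, for large $\Lambda$, $L$ is strictly concave on it.*

*Proof.* The constraint on $\mu$ reads $\|b-\omega\mu^\star\|\le2\omega$, so $\Omega$ is convex. Consider a line with velocity $(\dot b,\dot\omega,\dot p)\ne0$, and put
$$\zeta=\dot b-\dot\omega\mu,\qquad \dot\nu=\dot p/(pq),\qquad m^2=\dot\omega^2+\|\zeta\|^2,\qquad V=\mathbb E(r-p)^2 .$$
Then $\dot t=2t\dot\omega/\omega+\omega(y-u)h^T\zeta$. Differentiating $\log\omega+\log\big(qe^{-\omega^2y^2/2}+pe^{-(\omega y-h^Tb)^2/2}\big)$ twice gives
$$\ddot L=-\frac{\dot\omega^2}{\omega^2}-\mathbb E\big[r(\dot\omega(y-u)-h^T\zeta)^2+(1-r)\dot\omega^2y^2\big]+\mathbb E[r'\dot t^2]+2\dot\nu\,\mathbb E[r'\dot t]-\dot\nu^2V. \tag{14}$$
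Take $e$ parallel to $\zeta$. Then $\dot t^2\le Cm^2P$ and $r'\le|r-Z|$, so (11) gives $\mathbb E[r'\dot t^2]=o(p^\star)m^2$. It also gives
$$\mathbb E\big[r(\dot\omega(y-u)-h^T\zeta)^2\big]\ge p^\star\big(\dot\omega^2+\|\dot\omega(\mu^\star-\mu)-\zeta\|^2\big)-o(p^\star)m^2\ge cp^\star m^2 .$$
We claim that
$$\big(\mathbb E[r'\dot t]\big)^2=o(p^\star)\,m^2V. \tag{15}$$

*Case 1: $p\le1/2$.* By (11), $V\ge p^\star(\mathbb E_1r-p)^2\ge p^\star/5$ and $|\mathbb E[r'\dot t]|=o(p^\star)m$. These imply (15).

*Case 2: $p>1/2$.* Here $p^\star\ge1/6$. On $\{t\ge1\}$ we have $r-p=qr(1-e^{-t})\ge q/4$, and $\mathbb P_1(t\ge1)=1-o(1)$ by (11). Hence $q^2\le CV$. Moreover, $r'\le r(|r-p|+q)$ and $r'\le2qe^{-t}$, so
$$r'\le2(|r-p|+q)\min(r,e^{-t}).$$
The Cauchy-Schwarz inequality and (11) give
$$\big(\mathbb E[r'\dot t]\big)^2\le CV\big(q^\star\mathbb E_0[r\dot t^2]+\mathbb E_1[e^{-t/20}\dot t^2]\big)=o(1)\,m^2V,$$
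which is (15).

In both cases $V>0$. Substituting these estimates into (14) yields $\ddot L\le-cp^\star m^2-\dot\nu^2V/2<0$ for large $\Lambda$. ∎

A strictly concave function has at most one critical point in a convex set, so Lemmas 4 and 5 prove Theorem 1.

## IV. Global Convergence

### A. Roadmap

Uniqueness does not by itself imply convergence, because an orbit might approach $p=0$, $p=1$, or $\|\mu\|=\infty$. We first exclude these possibilities for $T$. We then state the main convergence result, and deduce it by comparing the sample and infinite-sample dynamics over a bounded time. From now on, constants may depend on $\|\mu^\star\|$, $p^\star$, and $v^\star$.

### B. The Infinite-Sample Iteration

**Theorem 2.** *Suppose that $\theta^\star$ is the only fixed point of $T$ in $\Theta$, as is the case when $\Lambda\ge\Lambda_0$. Then $T^k(\theta^0)\to\theta^\star$ for every $\theta^0\in\Theta$.*

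Both $T$ and $L$ extend continuously to $\bar\Theta=\mathbb R^d\times(0,1]\times(0,\infty)$. Let $S=\mathbb Ey^2$. The only fixed point with $p=1$ is the least-squares fit
$$\theta_{\rm LS}=\big(p^\star\mu^\star,\ 1,\ S-\|p^\star\mu^\star\|^2\big).$$
The best log-likelihood of a pure-noise model is $L_0=-\frac12-\frac12\log S$. Direct evaluation gives $L_0<L(\theta_{\rm LS})$, and positivity of the Kullback-Leibler divergence gives $L(\theta_{\rm LS})<L(\theta^\star)$.

**Lemma 6.** *On $\bar\Theta$, $L(T(\theta))\ge L(\theta)$, with equality only at fixed points. On each set $\{L\ge\ell\}$, the variance $v$ stays in a compact subset of $(0,\infty)$. If $\ell>L_0$, this set is compact in $\bar\Theta$.*

*Proof.* With $r$ evaluated at $\theta$, let
$$Q(\tilde\theta)=\mathbb E\Big[r\log\tilde p+(1-r)\log\tilde q-\tfrac12\log\tilde v-\frac{r(y-h^T\tilde\mu)^2+(1-r)y^2}{2\tilde v}\Big],$$
with $0\log0=0$. Jensen's inequality gives $L(\tilde\theta)-L(\theta)\ge Q(\tilde\theta)-Q(\theta)$. The point $T(\theta)$ results from maximizing $Q$ first over $(\tilde p,\tilde v)$ with $\tilde\mu=\mu$, and then over $\tilde\mu$. Both maximizers are unique, which proves the first claim.

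By (2), $\mathbb E\min(y^2,(y-u)^2)\ge cv^\star$. Thus $L\le-\frac12\log v-cv^\star/v$, which proves the second claim.

For the third, note that $\log(q+pe^t)\le y^2/(2v)$. If $p\to0$ or $\|\mu\|\to\infty$, with $v$ in a compact set, then $pe^t\to0$ in probability. Fatou's lemma gives $\limsup L\le L_0$. ∎

The next two lemmas hold at every SNR. They are proved in Appendices B and C.

**Lemma 7.** *No orbit $\theta^k=(\mu_k,p_k,v_k)$ of $T$ in $\Theta$ satisfies both $p_k\to0$ and $\sup_kL(\theta^k)\le L_0$.*

**Lemma 8.** *At $\theta_{\rm LS}$, we have $\mathbb Ee^{-t}\in(1,\infty]$.*

*Proof of Theorem 2.* By Lemma 6 and continuity, every limit point of the orbit in $\bar\Theta$ is a fixed point. It therefore equals $\theta^\star$ or $\theta_{\rm LS}$.

Suppose that $L(\theta^k)\le L_0$ for all $k$. Then there are no limit points, so every subsequence has a further subsequence along which $p_k\to0$ or $\|\mu_k\|\to\infty$. In the latter case $t\to-\infty$ in probability, and $q_k$ stays away from zero, since otherwise Fatou's lemma would make $L(\theta^k)$ unbounded below. In both cases $r\to0$ in probability. Hence $p_{k+1}=\mathbb Er\to0$ along the whole sequence, contrary to Lemma 7.

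Thus $L(\theta^k)>L_0$ eventually, and the orbit is relatively compact in $\bar\Theta$. The two fixed points have different likelihoods, so the orbit converges to one of them. If the limit were $\theta_{\rm LS}$, then Fatou's lemma and Lemma 8 would give
$$\liminf_k\frac{q_{k+1}}{q_k}=\liminf_k\mathbb E\frac1{q_k+p_ke^{t_k}}>1 .$$
This is incompatible with $0<q_k\to0$. ∎

*Remark 1.* The law of $h$ matters. Let $d=1$, let $h$ be uniform on $\{-1,1\}$, and let $p^\star=1/2$. Then $T$ is continuously differentiable up to $p=1$. In the variables $(q,\mu,v)$, its Jacobian at $\theta_{\rm LS}$ is triangular with diagonal $(\mathbb Ee^{-t},0,0)$. As $v^\star\to0$,
$$\mathbb Ee^{-t}\to\tfrac12\big(e^{-3/2}+e^{1/2}\big)<0.94 .$$
So, at all sufficiently high SNRs, an open set of initializations converges to $\theta_{\rm LS}$, which declares every sensor sound.

### C. Finite-Sample and Distributed Convergence

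For $R>2$, let
$$K_R=\{\theta:\ \|\mu\|\le R,\ \ 1/R\le p\le1-1/R,\ \ 1/R\le v\le R\}.$$
Every compact subset of $\Theta$ lies in some $K_R$. Put $\varepsilon_N=\sqrt{d\log^5N/N}$. Our main result is the following.

**Theorem 3.** *There are constants $C$ and $\gamma<1$, depending only on $R$, $\|\mu^\star\|$, $p^\star$, and $v^\star$, with the following property. If $N\ge Cd\log^5N$, then with probability at least $1-C/N$:*

*a) $T_N$ has a fixed point $\theta_N$ with $\|\theta_N-\theta^\star\|\le C\varepsilon_N$ and $\rho(\mathbf J_{T_N}(\theta_N))\le\gamma$.*

*b) If $\Lambda\ge\Lambda_0$, then $\|T_N^k(\theta^0)-\theta_N\|\le C\gamma^k$ for all $\theta^0\in K_R$ and all $k\ge0$.*

*c) If $\Lambda\ge\Lambda_0$, then for every connected graph there are $j_0$ and $\alpha_0>0$, depending on the graph and the data, such that the following holds. For $j\ge j_0$ and $0<\alpha<\alpha_0$, run (6) from*
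$$z^0=W^j\big(\tfrac12h_nh_n^T,\ \tfrac12y_nh_n,\ \tfrac12,\ y_n^2\big)_{n\le N}.$$
*Then $g_1(z_n^k)\to\theta_N$ linearly at every sensor $n$.*

Part a) is the conclusion of [1, Theorem 3], now with a sample size and without the Fisher assumption. Parts b) and c) are global, and they reuse the same data at every iteration. The proof needs three more lemmas.

**Lemma 9.** *The Fisher information $\mathcal I=-\nabla^2L(\theta^\star)$ satisfies $cA(\theta^\star)\preceq\mathcal I\preceq A(\theta^\star)$, with $c>0$ independent of $d$.*

*Proof.* Since $\Gamma(\theta^\star)=p^\star I$, the matrix $A(\theta^\star)$ is the covariance of the complete-data score. The observed score is the conditional expectation of that score, which gives the upper bound.

Suppose that the observed score vanishes almost surely in a direction $(\dot\mu,\dot p,\dot v)$. Fix $h$ with $u=h^T\mu^\star\ne0$. The derivative of the conditional density of $y$ has the form
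$$P_0(y)\,\mathcal N(y|0,v^\star)+P_1(y)\,\mathcal N(y|u,v^\star),$$
with $P_0,P_1$ polynomials. By continuity it vanishes identically, so $P_0=P_1=0$. Since $P_0=-\dot p+q^\star\dot v\,(y^2-v^\star)/(2(v^\star)^2)$, we get $\dot p=\dot v=0$. Then $P_1=0$ gives $h^T\dot\mu=0$ for all such $h$, so $\dot\mu=0$. Thus $\mathcal I\succ0$.

Every $\dot\mu$ lies in a plane containing $\mu^\star$. By rotation invariance, the constant $c$ for $d=2$ serves in all dimensions. ∎

The other two lemmas are proved in Appendices D and E.

**Lemma 10.** *On $K_R$, the maps $g_2$, $\nabla L$, and $\nabla^2L$ are bounded by $C$ and are $C$-Lipschitz. If $\varepsilon_N\le1$, then with probability at least $1-C/N$,*
$$\sup_{K_R}\big(\|g_{2,N}-g_2\|+\|\nabla L_N-\nabla L\|+\|\nabla^2L_N-\nabla^2L\|\big)\le C\varepsilon_N .$$
*The constant $C$ may depend on $R$, but not on $d$.*

**Lemma 11.** *Let $H_1,\dots,H_N$ be $C^1$ maps on an open set, with average $H$. Suppose that the solution of $\dot x=H(x)-x$ starting at $\bar x$ converges to an attractor $x^\star$ of $H$. Then there are $\eta,\alpha_0>0$ such that (6) converges linearly to $\mathbf1\otimes x^\star$ whenever $0<\alpha<\alpha_0$ and $\max_n\|z_n^0-\bar x\|<\eta$.*

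### D. Proof of Theorem 3

On $K_R$, we have $c\le\mathbb Er\le1-c$. By (2), it follows that $\Gamma(\theta)\succeq cI$ and that the updated variance is at least $c$. Hence $T$ maps $K_R$ into a larger set of the same form. By Lemma 10, $T$ is $C$-Lipschitz on $K_R$, and $\|T_N-T\|\le C\varepsilon_N$ there when $\varepsilon_N$ is small.

We apply Lemma 10 once, on a set $K_{R'}$ containing neighborhoods of $\theta^\star$ and of the finite-time infinite-sample trajectories used below. The number $R'$ is independent of $d$. The sample-size condition makes $\varepsilon_N$ as small as needed.

*Part a).* Use the norm defined by $A(\theta^\star)$, which is equivalent to the Euclidean norm uniformly in $d$. Lemma 9 gives $\|I+A(\theta^\star)^{-1}\nabla^2L(\theta^\star)\|\le1-c$. By Lemma 10, there are $\delta>0$ and $\gamma<1$ such that
$$\|I+A_N(\theta)^{-1}\nabla^2L_N(\theta')\|\le\gamma,\qquad -CI\preceq\nabla^2L_N(\theta')\preceq-cI \tag{16}$$
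for all $\theta,\theta'$ within $4\delta$ of $\theta^\star$. The same bounds hold for $A$ and $L$.

Since $\|\nabla L_N(\theta^\star)\|\le C\varepsilon_N$, strong concavity gives a critical point $\theta_N$ within $C\varepsilon_N\le\delta$ of $\theta^\star$. By (3),
$$T_N(\theta)-\theta_N=\int_0^1\Big[I+A_N(\theta)^{-1}\nabla^2L_N\big(\theta_N+s(\theta-\theta_N)\big)\Big](\theta-\theta_N)\,ds .$$
Therefore
$$\|T_N(\theta)-\theta_N\|\le\gamma\|\theta-\theta_N\|\qquad\text{whenever }\|\theta-\theta_N\|\le3\delta. \tag{17}$$
This implies a).

*Part b).* The same calculation shows that $T$ maps the open ball $\mathcal B$ of radius $\delta$ around $\theta^\star$ into itself. The preimages $T^{-k}(\mathcal B)$ are thus open and increasing, and they cover $K_R$ by Theorem 2. By compactness, $T^{k_0}(K_R)\subseteq\mathcal B$ for some $k_0$.

By rotation invariance, $\mu_k$ stays in the span of $\mu_0$ and $\mu^\star$, and evolves as it would for $d=2$. Hence $k_0$ can be chosen independently of $d$. Induction over these $k_0$ steps gives $\|T_N^{k_0}-T^{k_0}\|\le C\varepsilon_N\le\delta$ on $K_R$. From that time on, (17) applies.

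*Part c).* First consider the infinite-sample flow $\dot x=g_2(g_1(x))-x$, starting at
$$x(0)=g_2(0,\tfrac12,1)=\big(\tfrac12I,\ \tfrac12p^\star\mu^\star,\ \tfrac12,\ S\big).$$
Let $\Gamma_s$ be the first component of $x(s)$, and let $\theta(s)=g_1(x(s))$. Differentiation gives
$$\dot\mu=v\,\Gamma_s^{-1}\nabla_\mu L,\qquad \dot p=pq\,\partial_pL,\qquad \dot v=2v^2\,\partial_vL, \tag{18}$$
so $L(\theta(s))$ is nondecreasing. At $\theta(0)=(p^\star\mu^\star,\frac12,S)$, concavity of the logarithm gives
$$L(\theta(0))\ge L_0+\tfrac12\mathbb Et=L_0+\|p^\star\mu^\star\|^2/(4S)>L_0 .$$
By Lemma 6, $\theta(s)$ stays in a compact subset of $\bar\Theta$. The matrix $\Gamma_s$ is an average of $I/2$ and past values of $\Gamma(\theta)$, so $cI\preceq\Gamma_s\preceq I$. Also $\dot q\ge-q$, so $q$ remains positive. The flow therefore exists for all time.

By (18), $\frac d{ds}L(\theta(s))\ge c\|T(\theta(s))-\theta(s)\|^2$. The right side is integrable and uniformly continuous in $s$, so it tends to zero. Thus $\theta(s)$ converges to $\theta^\star$ or to $\theta_{\rm LS}$. In the second case, Lemma 8 would give $\liminf\dot q/q>0$, which is impossible. So $\theta(s)\to\theta^\star$. By rotation invariance, $\mu(s)$ is parallel to $\mu^\star$, and this trajectory does not depend on $d$.

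Now consider the sample flow $\dot x=H(x)-x$, starting at $\bar x=g_{2,N}(0,\frac12,1)$. By (16), there is $\delta'>0$ such that $L_N$ is larger at every point within $\delta'$ of $\theta_N$ than at any point at distance $\delta$ from it. Choose $s_0$ with $\|\theta(s_0)-\theta^\star\|<\delta'/2$. By Lemma 10 and Gronwall's inequality, the two flows differ by at most $C\varepsilon_N$ up to time $s_0$. The sample parameter is then within $\delta'$ of $\theta_N$.

The sample flow satisfies (18) with $L_N$ in place of $L$. Its parameter consequently stays within $\delta$ of $\theta_N$ after time $s_0$, and $cI\preceq\Gamma_s\preceq CI$ as before. Hence $\frac d{ds}L_N\ge c\|\nabla L_N\|^2$, and strong concavity gives convergence to $\theta_N$. It follows that $x(s)\to x^\star:=g_{2,N}(\theta_N)$.

By the chain rule, $\mathbf J_H(x^\star)$ and $\mathbf J_{T_N}(\theta_N)$ have the same nonzero eigenvalues, so $x^\star$ is an attractor of $H$. Finally, $z^0\to\mathbf1\otimes\bar x$ as $j\to\infty$. Lemma 11 completes the proof. ∎

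## V. Conclusion

Above an absolute SNR threshold, the local guarantee of [1] extends to a global one: the EM variant needs no preliminary estimate of the regression vector, the fault probability, or the noise variance. The threshold enters only through Lemmas 4 and 5. A proof that (4) has a unique solution at lower SNR would extend Theorems 2 and 3 to that range with no other change.

## Appendix A: Proof of Lemma 2

Let $\psi_X(\tau)=\mathbb E[r\mid\tau]$, which is increasing in $X$. We have $\psi_X(0)=p$ and
$$\psi_X'(\tau)=\mathbb E\big[r'\big(X+s(\tfrac12-r)\big)\mid\tau\big].$$
Since $X\ge3s/2$, both $\psi_X$ and $\psi_{X-s}$ are nondecreasing in $\tau$. In particular, $F\ge p$.

Put $X^\pm=X\pm s/2$, so that $\mathbb Ee^{-X^\pm\tau}=1/z_\pm$ and $\mathbb E[\tau e^{-X^-\tau}]=1/z_-^3$. From $p(1-r)=qre^{-t}$, completing the square in the Gaussian density gives, for every real $X$,
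$$p(1-\psi_X)=q\,e^{-X^-\tau}\psi_{X-s}. \tag{19}$$

By (19) with $X+s$ in place of $X$, we have $p(1-\psi_X)\ge p(1-\psi_{X+s})=qe^{-X^+\tau}\psi_X$. Hence
$$\psi_X-p=q\psi_X-p(1-\psi_X)\le q\psi_X(1-e^{-X^+\tau}).$$
The function $(1-e^{-X^+\tau})/\tau$ is decreasing. Chebyshev's inequality, under the law of $\tau$ reweighted by $\tau$, gives $\mathbb Er-p\le qF(1-1/z_+)$.

Next, (19) and $\psi_{X-s}\ge p$ give $1-\psi_X\ge qe^{-X^-\tau}$. Taking expectations yields the second upper bound.

Finally, (19) and $\psi_X\ge\psi_{X-s}$ give $\psi_X-p\ge q\psi_{X-s}(1-e^{-X^-\tau})$. The function $(e^{X^-\tau}-1)/\tau$ is increasing. Chebyshev's inequality, under the law reweighted by $\tau e^{-X^-\tau}$, gives
$$\mathbb Er-p\ge q\,\mathbb E[\tau e^{-X^-\tau}\psi_{X-s}]\;z_-^3(1-1/z_-)=p(1-F)z_-^2(z_--1),$$
where the last step uses (19) again. ∎

## Appendix B: Proof of Lemma 7

Suppose that such an orbit exists, and rescale so that $S=1$. By Lemma 6, $v_k$ stays in a compact subset of $(0,\infty)$. In this appendix, constants may depend on the orbit, $k$ is large, and $u,t,r,\nu$ are evaluated at $\theta^k$. Define
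$$\pi_k=\frac{p_k}{q_k},\qquad l_k=\log\frac1{\pi_k},\qquad \lambda_k=\frac{\pi_{k+1}}{\pi_k},\qquad \delta_k=\pi_kl_k^2,\qquad \langle f\rangle=\frac{\mathbb E[rf]}{\mathbb Er},$$
and
$$F_k=\mathbb E\log(1+e^{\nu+t}),\qquad M_k=F_k/\pi_k,\qquad U_k=\big\langle(h^T(\mu_{k+1}-\mu_k))^2\big\rangle .$$
We show that $M_k$ is bounded and that it tends to infinity.

*Step 1: preliminary bounds.* Given $Z$, the pair $(u,y)$ is a linear image of a standard Gaussian vector in $\mathbb R^2$. In polar coordinates, $t=\xi\mathcal E$ and $y^2\le C\mathcal E$, where $\mathcal E$ is a standard exponential variable independent of $\xi$. Since $t\le y^2/(2v_k)$, we have $\xi\le C$. Conditioning on $\xi$, and using $\nu\le0$, gives
$$\mathbb E(\nu+t)_+\le C\,\mathbb P(\nu+t>0)\le C\,\mathbb Er,\qquad \mathbb E[t_-e^t]\le\mathbb E[e^t\mathbf 1_{t<0}].$$
We also have $r+r^2/2\le\log(1+e^{\nu+t})\le(\nu+t)_++2r$, and $r\le\pi_ke^t\le2r$ on $\{t<0\}$. Therefore
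$$p_{k+1}\big(1+\tfrac12\langle r\rangle\big)\le F_k\le Cp_{k+1},\qquad \langle t_-\rangle\le2,\qquad \langle|t|\rangle\le Cl_k. \tag{20}$$

Next, $\langle\mathcal E\,\mathbf 1_{\mathcal E>2l_k}\rangle\le(1+2l_k)\pi_k^2/p_k\to0$. To see this, condition on $\xi$, and use $r\ge p_k$ if $\xi\ge0$ and Chebyshev's inequality if $\xi<0$. Since $u^2\le C(y^2+t_-)$ and $rt_-\le\pi_k$, it follows that
$$\langle r^2u^2\rangle\le Cl_k\langle r\rangle+o(1). \tag{21}$$

The variance update is $v_{k+1}=1-2v_k\mathbb E[rt]$. The bound $\mathbb E[r\mathcal E]\le a\,\mathbb Er+e^{-a}$, with $a=\log(1/p_{k+1})$, and (20) give
$$-2p_{k+1}\le\mathbb E[rt]\le Cp_{k+1}l_{k+1}.$$
Thus $|v_k-1|\le C\pi_kl_k$. The hypothesis $L(\theta^k)\le L_0$ now gives $F_k\le\pi_k+C(v_k-1)^2$. Together with (20), this yields
$$M_k\le1+C\delta_k,\qquad \lambda_k\big(1+\tfrac12\langle r\rangle\big)\le1+C\delta_k. \tag{22}$$

*Step 2: the increment of $M_k$.* Let $\tilde t$ be the value of $t$ at $\theta^{k+1}$. The vector $\mu_{k+1}$ is the least-squares coefficient under $\langle\cdot\rangle$, so $v_{k+1}\langle\tilde t\rangle=v_k\langle t\rangle+U_k/2$. By Step 1,
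$$\langle\tilde t-t\rangle\ge cU_k-C\delta_k .$$
Let $\mathcal H$ be the binary entropy. For $g\in[0,1]$, we have $\log(1+e^a)\ge ga+\mathcal H(g)$, with equality at $g=1/(1+e^{-a})$. Apply this with $a=\log\pi_{k+1}+\tilde t$ and $g=\lambda r$, where $\lambda=\min(\lambda_k,1)$. Since
$$\mathcal H(\lambda r)-\lambda\mathcal H(r)+\lambda r\log\lambda=\sum_{j\ge2}\frac{(\lambda-\lambda^j)r^j}{j(j-1)}\ge\frac{\lambda(1-\lambda)r^2}2,$$
we obtain
$$F_{k+1}\ge\lambda F_k+\lambda p_{k+1}\big(\langle\tilde t-t\rangle+\tfrac12(1-\lambda)\langle r\rangle\big).$$
Dividing by $\pi_{k+1}$ and using (20) and (22) gives
$$\frac{M_{k+1}}{M_k}\ge(1-C\delta_k)\big(1+cU_k+c(1-\lambda_k)_+\langle r\rangle-C\delta_k\big). \tag{23}$$

*Step 3: $\liminf_k\,(U_k+\langle r^2u^2\rangle)>0$.* Suppose that both terms tend to zero along a subsequence. Put $\epsilon_k=1-v^\star/v_k$, which tends to $\epsilon=p^\star\|\mu^\star\|^2>0$. The least-squares equations and (5) give
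$$\big\langle h^T(\mu_{k+1}-\mu_k)\,h\big\rangle=\langle(y-u)h\rangle=\big\langle\big(Zh^T\mu^\star-\epsilon_ku-(1-\epsilon_k)ru\big)h\big\rangle .$$
Hence, uniformly in $\zeta\in\mathbb R^d$,
$$\big|\langle(Zh^T\mu^\star-\epsilon_ku)\,h^T\zeta\rangle\big|\le o(1)\,\langle(h^T\zeta)^2\rangle^{1/2}. \tag{24}$$
After passing to a further subsequence, there are two cases.

*Case 1: $\|\mu_k\|\to\infty$.* Given $Z=j$, write $t=g^TBg/2$, where $g=(h,w/\sqrt{v^\star})$ and $B$ is symmetric with $\|B\|\le C\|\mu_k\|^2$. In an eigenbasis of $B$, the function $r$ is even in each coordinate, and $re^{\|B\|g_i^2/2}$ is nondecreasing in $|g_i|$. Chebyshev's inequality, under the law $\mathcal N(0,1/(1+\|B\|))$ for $g_i$, gives
$$\langle gg^T\mid Z=j\rangle\succeq I/(1+\|B\|).$$
Take $\zeta=\mu^\star-\epsilon_k\mu_k$. It follows that $\langle(h^T\zeta)^2\rangle\ge c$ and that $m_k:=\langle u^2\mid Z=0\rangle\ge c$.

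Given $Z=1$, the integrand on the left of (24) is $(h^T\zeta)^2$. Given $Z=0$, its average is $\epsilon_k(\epsilon_k-a_k)m_k$, where $a_k=\mu_k^T\mu^\star/\|\mu_k\|^2\to0$. Moreover,
$$\langle(h^T\zeta)^2\mid Z=0\rangle\le(\epsilon_k-a_k)^2m_k+\|\mu^\star\|^2\le Cm_k .$$
The left side of (24) is therefore at least $c\langle(h^T\zeta)^2\rangle$, a contradiction.

*Case 2: $\mu_k\to\mu$.* Let $D(\mu)=\mathbb E\exp\big(yh^T\mu-(h^T\mu)^2/2\big)$. Fatou's lemma, applied to $r/\pi_k$, and (22) give $D(\mu)\le1$. For each value of $Z$, the exponent of this Gaussian integral is then negative definite, and it remains uniformly so for nearby parameters. By dominated convergence, $\langle hh^T\rangle$ is bounded and $\langle(y-u)h\rangle\to\nabla D(\mu)/D(\mu)$. Since $U_k\to0$, we get $\nabla D(\mu)=0$.

Put $m=\mu^T\mu^\star$. Evaluating the Gaussian integrals gives
$$D(\mu)=q^\star(1+\epsilon\|\mu\|^2)^{-1/2}+p^\star\Delta^{-1/2},\qquad \Delta=(1-m)^2-q^\star\|\mu\|^2\|\mu^\star\|^2>0 .$$
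The gradient is a linear combination of $\mu$ and $\mu^\star$, in which $\mu^\star$ has coefficient $p^\star(1-m)\Delta^{-3/2}\ne0$. Hence $\mu$ is a multiple of $\mu^\star$. In that case $\Delta=1-2m+p^\star m^2$ and
$$\nabla D=p^\star\Big[(1-p^\star m)\Delta^{-3/2}-q^\star m(1+p^\star m^2)^{-3/2}\Big]\mu^\star .$$
The condition $\Delta>0$ excludes $m\in[1,1/p^\star]$. The bracket is positive for $m\le0$ and negative for $m>1/p^\star$. For $0<m<1$ it is positive, because $1-p^\star m>q^\star m$ and $\Delta<1+p^\star m^2$. So $\nabla D(\mu)\ne0$, a contradiction.

*Step 4: conclusion.* By Step 3 and (21), each large $k$ satisfies $U_k\ge c$ or $\langle r\rangle\ge c/l_k$. In the second case, (22) gives $1-\lambda_k\ge c/l_k$. Since $\delta_kl_k^2\to0$, the gain in (23) dominates the error in both cases, and
$$\log(M_{k+1}/M_k)\ge c(1-\lambda_k)_+/l_k .$$
Thus $M_k$ is eventually nondecreasing. By (20), $\lambda_k\ge cM_k$ is then bounded away from zero, so $l_{k+1}-l_k=\log(1/\lambda_k)\le C(1-\lambda_k)_+$. Consequently,
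$$\log(M_{k+1}/M_k)\ge c\,(l_{k+1}-l_k)/l_k\ge c\log(l_{k+1}/l_k).$$
As $l_k\to\infty$, summation gives $M_k\to\infty$. This contradicts (22). ∎

## Appendix C: Proof of Lemma 8

Rescale so that $v=1$ at $\theta_{\rm LS}$. Put
$$a=p^\star q^\star\|\mu^\star\|^2=1-v^\star\in(0,1),\qquad b=p^\star/q^\star .$$
Integrating over $w$ and then over $h$ gives
$$\mathbb Ee^{-t}=p^\star(1+2a+ba^2)^{-1/2}+q^\star\big(1-ba(2-a)\big)^{-1/2}$$
if $ba(2-a)<1$, and $\mathbb Ee^{-t}=\infty$ otherwise. In the finite case, bound the first power below by its tangent at $1+2a$, and the second by three terms of its binomial series. This yields
$$\frac{\mathbb Ee^{-t}-1}{p^\star}\ge\Big[(1+2a)^{-1/2}-\Big(1-a+\frac{a^2}2\Big)\Big]+ba^2\Big[\frac38(2-a)^2-\frac12(1+2a)^{-3/2}\Big].$$
The first bracket is positive because
$$1-(1+2a)\Big(1-a+\frac{a^2}2\Big)^2=a^2\Big(2-3a+\frac74a^2-\frac12a^3\Big)\ge a^2\Big(2-3a+\frac54a^2\Big)>0 .$$
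The second is positive because $(2-a)^2(1+2a)^{3/2}\ge(2-a)(1+2a)\ge2>4/3$. ∎

## Appendix D: Proof of Lemma 10

Tested against unit vectors $e$ and $e'$, each quantity in the lemma is an average or an expectation of a bounded number of terms
$$f(y,u,p,v)\,(h^Te)^i(h^Te')^j,\qquad i,j\in\{0,1\}.$$
Here $f$ is a polynomial in $(y,u,r)$, of degree at most four in $(y,u)$, with coefficients smooth in $(p,v)$. Every monomial that contains $u$ also contains $r$.

For $|u|\ge4|y|$, we have $r\le Ce^{-u^2/(4v)}$. Hence $r|u|^m\le C(1+|y|)^m$ on $K_R$, for $m\le6$. It follows that $|f|\le C(1+y^4)$, and that the derivatives of $f$ in $(u,p,v)$ are at most $C(1+y^6)$. These bounds prove the first claim.

For the second claim, multiply each term by the indicator of $|y|\le C\sqrt{\log N}$. This changes the expectations by at most $C/N$. With probability at least $1-C/N$, it changes no sample term, and $\max_n\|h_n\|^2\le CN$.

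The truncated terms have sub-exponential norm at most $K=C\log^2N$. Bernstein's inequality [19, Theorem 2.8.1] states that an average of $N$ independent such variables deviates from its mean by more than $CK(\sqrt{s/N}+s/N)$ with probability at most $2e^{-s}$. Take $s=Cd\log N$, and apply a union bound over an $N^{-3}$-net of the parameters $(\theta,e,e')$, of size at most $(CN^3)^{3d+2}$. The deviation on the net is at most $C\varepsilon_N$. The truncated averages are Lipschitz in these parameters with constant $CN^{3/2}\log^3N$, and their expectations with constant $C$. The bound therefore extends to all parameters. ∎

## Appendix E: Proof of Lemma 11

Recursion (6) is equivalent to
$$z^{k+1}=Wz^k+\alpha\mathcal R(z^k)-\xi^k,\qquad \xi^{k+1}=\xi^k+\tfrac12(I-W)z^k,\qquad \xi^0=0 .$$
The blocks of $\xi^k$ sum to zero. Let $x^k$ be the average of the blocks of $z^k$, let $\Pi$ project onto the complement of the consensus subspace, and put
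$$e^k=\big(\Pi z^k,\ \xi^k-\alpha\Pi\mathcal R(\mathbf1\otimes x^k)\big).$$

For $\alpha=0$, the vector $e^k$ evolves linearly. Each eigenvalue $\lambda\in(-1,1)$ of $W$ contributes the roots of $X^2-(1+\lambda)X+(1+\lambda)/2$, whose modulus is $\sqrt{(1+\lambda)/2}<1$. Choose a norm in which this linear map is a contraction.

Fix a small compact neighborhood of the closure of the trajectory. While $x^k$ lies in it and $\|e^k\|$ and $\alpha$ are small, the Lipschitz property of $\mathcal R$ gives
$$x^{k+1}=x^k+\alpha\big(H(x^k)-x^k\big)+O(\alpha\|e^k\|),\qquad \|e^{k+1}\|\le\gamma_0\|e^k\|+C\alpha^2\|H(x^k)-x^k\|. \tag{25}$$
Here $\gamma_0<1$ and all constants are independent of $\alpha$. Hence $\|e^k\|\le C(\eta+\alpha)\gamma_0^k+C\alpha^2$, and $x^k$ is a perturbed Euler scheme. For each fixed $s_0$, the discrete Gronwall inequality gives
$$\|x^k-x(k\alpha)\|\le C(s_0)(\eta+\alpha),\qquad k\alpha\le s_0 .$$
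For small $\eta$ and $\alpha$, induction shows that the conditions for (25) hold throughout this time.

Since $x^\star$ is an attractor, there are a norm, a ball around $x^\star$, and $\gamma_1<1$ such that $\|H(x)-x^\star\|\le\gamma_1\|x-x^\star\|$ on that ball. Let $V_k=\|x^k-x^\star\|+\|e^k\|$. When $V_k$ is below a fixed threshold, (25) gives, for small $\alpha$,
$$V_{k+1}\le\big(1-\alpha(1-\gamma_1)+C\alpha^2\big)\|x^k-x^\star\|+(\gamma_0+C\alpha)\|e^k\|\le\big(1-\tfrac12\alpha(1-\gamma_1)\big)V_k .$$
The threshold does not depend on $\alpha$. Choosing first $s_0$ large, and then $\eta$ and $\alpha_0$ small, brings $V_k$ below it at $k=\lfloor s_0/\alpha\rfloor$. Linear convergence follows. ∎
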